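# Generic Small Convex Errors Admit No Polynomial Rate in Spherical Deconvolution

Claude

*Autonomous unpublished manuscript*

A density on the 2-sphere is to be estimated from observations perturbed by random rotations of known distribution. Existing theory suggests that rough errors lead to polynomial rates of convergence. We show that this fails for typical errors of the simplest bounded kind. Let the error be uniform on a smooth convex body of rotations, or on its boundary. Suppose the body is small, in the sense that its principal curvatures in the unit quaternions exceed 4, or is smoothly close to a ball. For a $C^\infty$ Baire-generic such body, the density is identifiable and the Fourier matrices of the error have operator norms of exact polynomial order. Nevertheless, the minimax $L^2$ risk over a Sobolev class of any order $s>1$ tends to zero more slowly than every power of $n$. For explicit families of errors, shrinking the error by a small factor $t$ forces the rate exponent below a constant multiple of $t$. The cause is a system of heteroclinic orbits of an area preserving map attached to the body.

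*AMS subject classifications:* 62G07; 62R30; 43A77; 37E30.

*Key words and phrases:* coherent states; convex body; density estimation; heteroclinic orbit; minimax; rotational harmonics; singular values.

## 1. INTRODUCTION

In deconvolution, the smoothness of the error is expected to decide how fast a density can be recovered. On the line, ordinary smooth errors give polynomial rates and super-smooth errors give logarithmic rates; see Fan (1991). Building on Healy *et al.* (1998), Kim and Koo (2002) proved the analogue for the model $Z=\varepsilon X$, where $X$ lies on $S^2$ and $\varepsilon$ is a random rotation. They call the error smooth of order $\beta$ when its Fourier matrices satisfy

$$\|\hat\mu^l\|_{\rm op}=O(l^{-\beta})\qquad\text{and}\qquad\|(\hat\mu^l)^{-1}\|_{\rm op}=O(l^{\beta}),\tag{1.1}$$

and they show that the optimal rate is then $n^{-s/(2s+2\beta+2)}$. Bounds on the inverse matrices, of this or of super-smooth type, also underlie later work on sharp constants, adaptation, estimated error laws and regression; see Kim *et al.* (2004), Kerkyacharian *et al.* (2011), Delattre *et al.* (2012) and Jeon *et al.* (2022).

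In the examples of Kim and Koo the error is, or reduces to, an isotropic one, so that $\hat\mu^l$ is a scalar. This leaves open whether a typical rough error permits a polynomial rate at all. The commutative theory suggests that it should. In the settings of Johnstone and Raimondo (2004), Hall and Meister (2007) and Belomestny and Goldenshluger (2021), the oscillating transform of a uniform error may change the exponent, but the rate remains polynomial.

We prove that on the sphere the answer is negative. Among uniform errors on smooth convex bodies that are small or nearly round, those permitting a given rate $n^{-c}$, even along a subsequence, form a nowhere dense set. This differs from the Liouville phenomenon for the boxcar, which spoils only a sparse sequence of frequencies. Here every sufficiently high degree $l$ contains a harmonic that the error almost annihilates. Our lower bounds are asymptotic, and we do not determine the exact sub-polynomial rate.

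The mechanism is as follows. The two sides of the body contribute two terms to $\hat\mu^l$, and their quotient moves wave packets by an area preserving map of $S^2$, with a variable gain. Such operators are known as damped quantum maps; see Schenck (2009). An orbit that is first amplified and then damped produces an approximate null vector. Summing along an orbit in this way is a familiar device for weighted shifts; see Chicone and Latushkin (1999). Borthwick and Uribe (2003) obtained super-polynomially accurate null vectors for Toeplitz operators from a local bracket condition. Our construction is global, and the main task is to show that the antipodal symmetry forces suitable orbits to exist.

The paper is arranged as follows.

Section 2 reviews the Fourier tools and attaches an area preserving map to a convex body. Section 3 describes the statistical problem and states the main results.

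Section 4 gives examples, including the Rosenthal distribution, and a comparison with the flat torus. Section 5 states the three propositions that connect the rates with dynamics. The proofs are in Section 6.

## 2. SOME PRELIMINARIES

Regard $\mathbb R^3$ as the imaginary quaternions and $S^3$ as the unit quaternions. Then $g\in S^3$ acts on $S^2$ by the rotation $x\mapsto gx\bar g$. We write $d$ for geodesic distance on either sphere. The rotation with *Rodrigues vector* $\xi\in\mathbb R^3$ is

$$\rho(\xi)=(1+\xi)/|1+\xi|.$$

It turns through the angle $2\arctan|\xi|$ about $\xi$.

Let $D^l$ be the irreducible representation of $SO(3)$ on the spherical harmonics of degree $l$. The *rotational Fourier transform* of a distribution $\mu$ of rotations is $\hat\mu^l=\int D^l\,d\mu$. Convolution with $\mu$ acts on harmonics of degree $l$ by this matrix. We denote its smallest singular value by $\sigma_l$.

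Let $\mathcal K$ consist of the sets $K=\rho(B)$, where $B\subset\mathbb R^3$ is a convex body with $C^\infty$ boundary of positive curvature. The $C^\infty$ topology on support functions makes $\mathcal K$ a separable, completely metrizable space. A subset is *residual* if it contains a countable intersection of open dense sets.

Since $\rho$ is a central projection, the principal curvatures $\kappa_1,\kappa_2$ of $\partial K$ in $S^3$ are positive. Its intrinsic curvature is $\kappa=1+\kappa_1\kappa_2$. The outward unit normal $\mathbf n$ defines the classical *left and right Gauss maps*

$$G_L(g)=\bar g\,\mathbf n(g),\qquad G_R(g)=\mathbf n(g)\,\bar g.$$

Put $x=G_L(g)$, and identify the tangent plane at $g$ with $x^\perp$ by left translation. Let $\mathsf S$ be the shape operator and $\mathsf J\xi=x\times\xi$. Differentiation gives

$$DG_L=\mathsf S+\mathsf J,\qquad DG_R={\rm Ad}_g\,(\mathsf S-\mathsf J),\tag{2.1}$$

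where ${\rm Ad}_g\,\xi=g\xi\bar g$. Both determinants equal $\kappa$, so both maps are diffeomorphisms from $\partial K$ onto $S^2$.

Write $g(x)=G_L^{-1}(x)$ and $\alpha(x)=-x$, and define

$$F=F_+=G_RG_L^{-1},\qquad F_-=\alpha F\alpha,\qquad T=F_-^{-1}F_+.\tag{2.2}$$

Thus $F_\pm(x)={\rm Ad}_{g(\pm x)}\,x$. These maps preserve area and orientation. Moreover $\alpha T=F^{-1}\alpha F$ is an involution without fixed points, so that

$$\alpha T\alpha=T^{-1}.\tag{2.3}$$

Let $\mathcal K_0$ be the set of $K\in\mathcal K$ for which ${\rm tr}\,DT>-2$ at every fixed point of $T$.

LEMMA 2.1. *The set $\mathcal K_0$ is open. It contains every geodesic ball in $\mathcal K$, and every $K\in\mathcal K$ whose principal curvatures are at least 4.*

A *saddle* is a hyperbolic periodic point $q$ of $T$. We write $W^s(q)$ and $W^u(q)$ for its stable and unstable curves, and $\lambda(q)$ for its positive Lyapunov exponent. We call $K$ *Kupka–Smale* if no periodic point of $T$ has a multiplier that is a root of unity, and all intersections of stable and unstable curves are transversal.

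## 3. DECONVOLUTION WITH CONVEX ERRORS

We observe $n$ independent copies of $Z=\varepsilon X$. The error $\varepsilon$ has known distribution $\mu$ and is independent of $X$, whose density $f$ is to be estimated. Fix $s>1$ and $M>0$. As in Kim and Koo (2002), let $H_s(S^2,M)$ be the class of densities with

$$\sum_{l,q}(1+l(l+1))^s|\hat f^l_q|^2\le(1+M)^2 .$$

The minimax risk is

$$R_n=\inf_{f^n}\ \sup_{f\in H_s(S^2,M)}E_f\|f^n-f\|_2,$$

where the infimum is over all estimators. We write $a_n\ll b_n$ for $a_n=O(b_n)$, and $a_n\asymp b_n$ when this holds in both directions.

### 3.1. *Convex Errors*

Let $K\in\mathcal K$ and let $w$ be a positive $C^\infty$ function on $S^3$. A *convex error of order* $\beta=1$ has density proportional to $w$ with respect to area on $\partial K$. One of order $\beta=2$ has density proportional to $w$ with respect to volume on $K$. The error is *uniform* if $w=1$. In both cases put

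$$a(x)=\frac{w(g(x))}{\sqrt{\kappa(g(x))}},\qquad\varphi(x)=\log\frac{a(x)}{a(-x)}.\tag{3.1}$$

### 3.2. *Main Results*

THEOREM 3.1. *Consider uniform convex errors of order $\beta\in\{1,2\}$. For every $K$ in a residual subset of $\mathcal K_0$:*

(i) *all the matrices $\hat\mu^l$ are invertible, and $\|\hat\mu^l\|_{\rm op}\asymp l^{-\beta}$;*

(ii) *$\sigma_l\ll l^{-b}$ for every $b>0$;*

(iii) *for all $s>1$ and $M>0$, $R_n\to0$, but $n^cR_n\to\infty$ for every $c>0$.*

*For fixed $s$, $M$ and $c$, we have $n^cR_n\to\infty$ on an open dense subset of $\mathcal K_0$.*

For a fixed typical body, the loss of polynomial rates extends to all densities outside a single hyperplane.

THEOREM 3.2. *Suppose $K\in\mathcal K_0$ is Kupka–Smale, which is a residual condition. There is a probability measure $\nu$ on $S^2$, whose support is disjoint from its antipodal image, with the following property. Every convex error on $K$ with $\int\varphi\,d\nu\ne0$ satisfies $\sigma_l\ll l^{-b}$ for all $b>0$ and $n^cR_n\to\infty$ for all $c>0$.*

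The exceptional condition $\int\varphi\,d\nu=0$ is one nontrivial affine equation in $\log w$. It has probability zero if, for instance, $\log w$ is a Gaussian field with full support in $C^\infty(S^3)$.

The hypotheses of the last result can be checked by hand. Let $B\subset\mathbb R^3$ be a convex body as in Section 2, with support function $h$ and width $H(x)=h(x)+h(-x)$. Let the random vector $\xi$ have a smooth positive density $w_0$ on $\partial B$ or on $B$. Let $a_0(x)$ be $w_0$ divided by the square root of the Gauss curvature of $\partial B$, evaluated at the point with outward normal $x$.

THEOREM 3.3. *Suppose $H$ is a Morse function on $S^2$ whose distinct critical points have equal values only when they are antipodal. Suppose $a_0(p)\ne a_0(-p)$ at each saddle point $p$ of $H$. There are $t_0,C>0$, depending only on the law of $\xi$, such that for every $0<t<t_0$ the error $\varepsilon=\rho(t\xi)$ has*

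$$R_n\ge n^{-Cst}\qquad\text{for all sufficiently large }n.$$

*For all but countably many $t$, also $R_n\to0$.*

Thus the best attainable exponent tends to zero as the error shrinks.

## 4. EXAMPLES

The upper bounds on the sphere below follow from Lemma 6.1.

### 4.1. *The Rosenthal Distribution*

A rotation through a fixed angle $\theta\in(0,\pi)$ about a uniformly distributed axis is the uniform convex error of order 1 on a ball. Its transform is

$$\hat\mu^l=\frac{\sin(l+1/2)\theta}{(2l+1)\sin(\theta/2)}\,I;$$

see Kim and Koo (2002, Section 4.2). The second inequality in (1.1) depends on $\theta$. It holds with $\beta=1$ for $\theta=\pi/2$, whereas for $\theta=2\pi/3$ infinitely many of the matrices vanish. For almost every $\theta$, the Borel–Cantelli lemma gives $\sigma_l\gg l^{-3}$, so the rate is polynomial.

Now let the angle depend slightly and smoothly on the axis, keeping the distribution uniform on the resulting surface. By Lemma 2.1 and Theorem 3.1, a generic such change destroys every polynomial rate. The same is true for any fixed number of steps of the associated random walk, since further convolution cannot increase $\sigma_l$.

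### 4.2. *Ellipsoids and Eggs*

Let $B$ be the centred ellipsoid with semi-axes $r_1>r_2>r_3$, so that $h(x)=(\sum r_j^2x_j^2)^{1/2}$. The width has three pairs of nondegenerate critical points, and the saddles lie on the middle axis. Theorem 3.3 applies whenever $w_0$ differs at the two ends of that axis. An example is a spherical normal distribution truncated to $B$, whose mean has nonzero second coordinate.

For a uniform example, add $\delta x_2^3$ to $h$ on $S^2$, with $\delta\ne0$ small. The width is unchanged, while the radii of curvature at the two ends of the middle axis change by $\mp2\delta$. Theorem 3.3 therefore applies to the uniform distribution on this egg.

### 4.3. *The Flat Torus*

Use the vector $t\xi$ of Theorem 3.3 as an additive error on $(\mathbb R/2\pi\mathbb Z)^3$. Let $\phi_\xi$ be the characteristic function of $\xi$. By stationary phase, uniformly for $u\in S^2$,

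$$r^\beta e^{irh(-u)}\phi_\xi(ru)=c_+(u)e^{irH(u)}+c_-(u)+O(1/r).$$

Here $|c_\pm|\asymp1$, and the remainder bound also holds for its first two derivatives in $r$. For large $r$, the first derivative of the left side is thus bounded below in modulus, and the second is bounded above.

Consequently, in a compact subinterval of $(0,\infty)$, the set of $t$ with $|\phi_\xi(tk)|\le|k|^{-\beta-4}$ has measure $O(|k|^{-4})$. This is summable over $k\in\mathbb Z^3\setminus\{0\}$. Each $\phi_\xi(tk)$ is analytic in $t$, so for almost every $t$ none of them vanishes and $|\phi_\xi(tk)|\gg|k|^{-\beta-4}$. The projection estimator then attains a polynomial rate with an exponent that does not depend on $t$.

### 4.4. *Summary of Examples*

TABLE I. Errors and Minimax Risks

| Error | Risk |
|---|---|
| Rosenthal, $\theta=\pi/2$ | $\ll n^{-s/(2s+4)}$ |
| Rosenthal, almost every $\theta$ | $\ll n^{-s/(2s+8)}$ |
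| Generic small deformation of either | slower than every power of $n$ |
| Egg of size $t$ on the torus, almost every $t$ | $\ll n^{-s/(2s+15)}$ |
| Egg of size $t$ on the sphere, every small $t$ | $\gg n^{-Cst}$ |

## 5. THE DYNAMICS BEHIND THE RATES

For a periodic point $q$, let $\gamma(q)$ be the mean of $\varphi$ over its orbit. By (2.3), $\gamma(-q)=-\gamma(q)$, and for a saddle $\lambda(-q)=\lambda(q)$.

PROPOSITION 5.1. *Consider any convex error. If $T$ is not the identity, then $\|\hat\mu^l\|_{\rm op}\asymp l^{-\beta}$. If $T$ has a saddle $q$ with $\gamma(q)>0$ and $W^u(q)\cap W^s(-q)\ne\emptyset$, then*

$$\sigma_l\le l^{-\gamma(q)/(4\lambda(q))}\qquad\text{for all sufficiently large }l.$$

We therefore look for weak saddles joined to their antipodes. The next result says that they always exist in the Kupka–Smale case.

PROPOSITION 5.2. *Suppose $K\in\mathcal K_0$ is Kupka–Smale. There are saddles $q_j$ such that:*

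(i) *$W^u(q_j)$ meets $W^s(-q_j)$, and $W^u(-q_j)$ meets $W^s(q_j)$, transversally;*

(ii) *$\lambda(q_j)\to0$;*

(iii) *the uniform measures on their orbits converge weakly to a measure $\nu$ whose support is disjoint from its antipodal image.*

The maps $T$ are constrained by (2.3), so the genericity theorem of Robinson (1970) does not apply to them directly. Its method does.

PROPOSITION 5.3. *The Kupka–Smale bodies are residual in $\mathcal K$.*

## 6. PROOFS

We first relate the risk to $\sigma_l$. We then prove the three propositions and Lemma 2.1, and finally deduce the theorems. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 6.1. *Risk Bounds*

LEMMA 6.1. *If every $\sigma_l$ is positive, then for all $m\ge1$*

$$R_n^2\le Cm^{-2s}+\frac Cn\sum_{l\le m}(2l+1)\sigma_l^{-2},$$

*and so $R_n\to0$. If $b>0$ and $\sigma_l\le l^{-b}$ for all large $l$, then $R_n\gg n^{-s/(2s+2b)}$.*

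*Proof.* Use the estimator (3.8) of Kim and Koo (2002), which applies $(\hat\mu^l)^{-1}$ to the empirical Fourier vector for each $l\le m$. By the addition formula, that vector has total variance at most $(2l+1)/(4\pi n)$. The squared bias is at most $Cm^{-2s}$. This proves the upper bound, and $R_n\to0$ follows by letting $m$ grow slowly.

Convolution is a real operator, so there is a real harmonic $Y$ of degree $l$ with $\|Y\|_2=1$ and $\|\mu*Y\|_2=\sigma_l$. Since $\|Y\|_\infty^2\le(2l+1)/4\pi$, both $f_0=1/4\pi$ and $f_1=f_0+cl^{-s}Y$ belong to $H_s(S^2,M)$ when $c$ is small. The $\chi^2$ divergence of $\mu*f_1$ from $\mu*f_0=f_0$ is $4\pi c^2l^{-2s}\sigma_l^2$. This is at most $1/n$ for $l=\lceil n^{1/(2s+2b)}\rceil$ and large $n$. Le Cam's two-point inequality gives $R_n\gg l^{-s}$. ∎

### 6.2. *Small Singular Values*

Put $N=2l$ and $r=N^{-0.49}$. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$, uniformly in the other variables.

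Identify $S^3$ with $SU(2)$, and realize $D^l(g)$ as $g^{\otimes N}$ on the space $\mathcal H$ of symmetric tensors. For $x\in S^2$, choose a unit vector $u_x\in\mathbb C^2$ with $xu_x=iu_x$. The *coherent state* at $x$ is $e_x=u_x^{\otimes N}$. With $d_Nx=(N+1)\,dx/4\pi$, we have the standard identities

$$|\langle D^l(g)e_x,e_y\rangle|=\cos^N\big(d(gx\bar g,y)/2\big),\qquad v=\int\langle v,e_x\rangle e_x\,d_Nx.\tag{6.1}$$

We identify $v\in\mathcal H$ with the function $v(x)=\langle v,e_x\rangle$. This embeds $\mathcal H$ isometrically in $L^2(d_Nx)$.

For $\phi\in C^\infty(S^3)$ let

$$\mathcal I[\phi]=\frac{N^\beta}{2\pi}\int\phi(g)D^l(g),$$

where the integral is over $\partial K$ if $\beta=1$ and over $K$ if $\beta=2$. Then $\hat\mu^l$ is a fixed multiple of $N^{-\beta}\mathcal I[w]$.

LEMMA 6.2. *Fix $\delta>0$, and let $\phi$ range over a bounded subset of $C^\infty(S^3)$. If $\phi$ vanishes within distance $\delta$ of $g(\mp x)$, then $\langle\mathcal I[\phi]e_x,e_y\rangle$ is negligible for $d(y,F_\pm x)\ge r$, and uniformly*

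$$|\langle\mathcal I[\phi]e_x,e_y\rangle|\le C\big(1+\sqrt N\,d(y,F_\pm x)\big)^{-3},\tag{6.2}$$

$$\|\mathcal I[\phi]e_x\|=(|\phi|\kappa^{-1/2})(g(\pm x))+o(1).\tag{6.3}$$

*If $\phi$ vanishes within distance $\delta$ of both $g(x)$ and $g(-x)$, then $\mathcal I[\phi]e_x$ is negligible.*

*Proof.* The vector field $V(g)=gx$ has divergence zero, and $V(D^le_x)=iND^le_x$. Hence

$$iN\int_K\phi\,D^le_x=\int_{\partial K}\phi\,\langle x,G_L\rangle D^le_x-\int_K(V\phi)D^le_x .$$

Since $\langle x,G_L\rangle=\pm1$ at $g(\pm x)$, iterating this identity reduces the case $\beta=2$ to $\beta=1$.

We must then estimate $\int_{\partial K}\phi\,\langle gu_x,u_y\rangle^N$. The region where $|\langle gu_x,u_y\rangle|\le1/2$ contributes negligibly. Elsewhere write locally $\langle gu_x,u_y\rangle=e^{i\Phi(g)}$. By (6.1), ${\rm Im}\,\Phi\ge d(gx\bar g,y)^2/8$. When $y=gx\bar g$, we have $d\Phi(g\xi)=\langle\xi,x\rangle$, whose restriction to $\partial K$ has norm $\sin d(x,G_L(g))$. On the support of $\phi$, therefore,

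$$|d\Phi|^2+{\rm Im}\,\Phi\ge c\,\{d(g,g(\pm x))^2+d(y,F_\pm x)^2\}.\tag{6.4}$$

By Hörmander (1990, Theorem 7.7.1), for every $k$ and smooth amplitude $\psi$,

$$\Big|\int\psi e^{iN\Phi}\Big|\le C_kN^{-k}\sum_{|j|\le k}\sup|\partial^j\psi|\,(|d\Phi|^2+{\rm Im}\,\Phi)^{|j|/2-k}.$$

Together with (6.4) and $Nr^2=N^{0.02}$, this proves both assertions of negligibility. It also allows us to insert a smooth cutoff at distance of order $r$ from $g(\pm x)$.

Take the upper sign. By left and right translation we may assume $g(x)=1$ and $u_x=(1,0)$. Write

$$gu_x=\big(\sqrt{1-|z|^2}\,e^{i\tau},z\big),\qquad u_y=(1,\zeta)/\sqrt{1+|\zeta|^2}.$$

After a rotation of $z=z_1+iz_2$, the surface is $\tau=-\frac12(\kappa_1z_1^2+\kappa_2z_2^2)+O(|z|^3)$. For $|z|,|\zeta|\le Cr$,

$$i\Phi=-\tfrac12\sum_{j=1}^2(1+i\kappa_j)z_j^2+z\bar\zeta-\tfrac12|\zeta|^2+O(r^3).$$

Rescale by $\sqrt N$ and put $\eta=\sqrt N\zeta$. The remainder in the exponent is $O(N^{-0.47})$ on a region of area $O(N^{0.02})$. Gaussian integration gives

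$$\langle\mathcal I[\phi]e_x,e_y\rangle=\phi(1)\,\frac{\exp(\frac12\omega\bar\eta^2-\frac12|\eta|^2)}{\sqrt{(1+i\kappa_1)(1+i\kappa_2)}}+O(N^{-0.45}),$$

where $\omega=(1+i\kappa_1)^{-1}-(1+i\kappa_2)^{-1}$. Now

$$1-|\omega|^2=\frac{\kappa^2}{(1+\kappa_1^2)(1+\kappa_2^2)},\qquad\frac1\pi\int_{\mathbb C}e^{{\rm Re}(\omega\bar\eta^2)-|\eta|^2}d\eta=(1-|\omega|^2)^{-1/2}.$$

On the remaining region $|\eta|\le N^{0.01}$ and $d_Ny=(1+o(1))\,d\eta/\pi$. Hence (6.2) and (6.3) follow. The lower sign only changes the signs of both $\kappa_j$. ∎

LEMMA 6.3. *We can write $\mathcal I[w]=A_++A_-$, where $\langle A_\pm e_x,e_y\rangle$ is negligible for $d(y,F_\pm x)\ge r$, and uniformly in $v\in\mathcal H$*

$$\|A_\pm v\|^2=\int a(\pm x)^2|v(x)|^2d_Nx+o(1)\|v\|^2.\tag{6.5}$$

*Proof.* Choose $\chi^+_x(g)$, smooth in $(x,g)$, equal to 1 near $g(x)$ and to 0 near $g(-x)$, on neighbourhoods of fixed size. Put $\chi^-_x=1-\chi^+_x$ and

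$$A_\pm v=\int v(x)\,\mathcal I[\chi^\pm_xw]e_x\,d_Nx.$$

Their sum is $\mathcal I[w]$ by (6.1). Also

$$A_\pm e_y-\mathcal I[\chi_y^\pm w]e_y=\int\langle e_y,e_x\rangle\,\mathcal I[(\chi^\pm_x-\chi^\pm_y)w]e_x\,d_Nx .$$

This is negligible, by the last part of Lemma 6.2 for $x$ near $y$, and by (6.1) otherwise. So $A_\pm$ inherits the estimates of Lemma 6.2.

Let $P$ be the self-adjoint operator with quadratic form $\|A_\pm v\|^2-\int a(\pm x)^2|v(x)|^2d_Nx$. By (6.1) and (6.2),

$$|\langle Pe_x,e_y\rangle|\le C(1+\sqrt N\,d(x,y))^{-3}.\tag{6.6}$$

By (6.3), $\langle Pe_x,e_x\rangle\to0$ uniformly. In coordinates centred at an arbitrary sequence of points of $S^2$, consider

$$\big\langle P(1,\eta/\sqrt N)^{\otimes N},\,(1,\bar\eta'/\sqrt N)^{\otimes N}\big\rangle .$$

These functions of $(\eta,\eta')$ are entire and locally uniformly bounded. They tend to zero on the totally real plane $\eta'=\bar\eta$, so by Montel's theorem they tend to zero locally uniformly. With (6.6), this gives $\sup_{x,y}|\langle Pe_x,e_y\rangle|\to0$. Schur's test, with the integrable bound (6.6), now gives $\|P\|\to0$. ∎

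*Proof of Proposition 5.1.* By (6.5), $A_\pm$ and their inverses are uniformly bounded for large $N$. If $Tx\ne x$, then $A_+e_x$ and $A_-e_x$ are asymptotically orthogonal. This proves the first assertion.

Extend operators on $\mathcal H$ by zero on its orthogonal complement in $L^2(d_Nx)$. Say that an operator *follows a map $G$ within $\delta$* if, after a change of negligible norm, it sends functions supported in any set $E$ to functions supported within $\delta$ of $G(E)$. Truncating kernels shows that $A_\pm$, $A_\pm^*$ and the identity $I$ of $\mathcal H$ follow $F_\pm$, $F_\pm^{-1}$ and the identity map within $Cr$.

For a small constant $c$, the series

$$A_\pm^{-1}=c\sum_{k\ge0}(I-cA_\pm^*A_\pm)^kA_\pm^*$$

converges geometrically, uniformly for large $N$. Its terms with $k>(\log N)^2$ have negligible sum. So $A_\pm^{-1}$ follows $F_\pm^{-1}$ within $Cr(\log N)^2$. Hence $Q=-A_-^{-1}A_+$ and $Q^{-1}$ are uniformly bounded, and follow $T$ and $T^{-1}$ within $N^{-1/3}$.

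Take $x_0\in W^u(q)\cap W^s(-q)$. Write $\lambda=\lambda(q)$ and $\gamma=\gamma(q)$, and put

$$x_j=T^jx_0,\qquad v_j=Q^je_{x_0},\qquad|j|\le J=\lfloor(\log N)/(4\lambda)\rfloor .$$

Since $J=O(\log N)$, negligible errors remain negligible under this iteration, and $\|v_j\|\ge N^{-C}$.

For some fixed $k$, we have $\|DT^{\pm k}\|<e^{1.2\lambda k}$ near the orbits of $\pm q$, and the $x_j$ approach these orbits as $|j|\to\infty$. Induction in blocks of $k$ steps shows that $v_j$ is, up to a negligible vector, supported within distance

$$Ce^{1.2\lambda|j|}N^{-1/3}\le CN^{-1/30}$$

of $x_j$. Applying (6.5) to $A_+v_j=-A_-v_{j+1}$ gives, uniformly for $-J\le j<J$,

$$\log\|v_{j+1}\|-\log\|v_j\|=\log a(x_j)-\log a(-x_{j+1})+o(1).$$

The right side has limiting mean $\gamma$ in the past and $-\gamma$ in the future. Therefore $\|v_{\pm J}\|=e^{-(\gamma+o(1))J}$.

Let $v=\sum_{|j|\le J}v_j$. The point $x_0$ is not periodic and is isolated in its orbit, so $\|v\|\ge|\langle v,e_{x_0}\rangle|=1+o(1)$. On the other hand the sum telescopes:

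$$(A_++A_-)v=A_+v_J+A_-v_{-J}.$$

Thus $\sigma_l\le N^{-\beta-\gamma/(4\lambda)+o(1)}$, which proves the claim. ∎

### 6.3. *Weak Saddles*

Throughout this subsection $K\in\mathcal K_0$ is Kupka–Smale. A *continuum* is a nonempty compact connected set. A *branch* of a saddle is a half of its stable or unstable curve. We use the following known results.

**(D1)** The four branches of a saddle $q$ have the same closure $\Lambda(q)$, and each contains a homoclinic point. See Oliveira and Contreras (2022, Corollary 4.9), which extends Mather (1981) and Pixton (1982).

**(D2)** Let $U$ be a complementary component of an invariant continuum with more than one point, and suppose $T^kU=U$. Its prime end rotation number is irrational, and so the indices of the fixed points of $T^k$ in $U$ add up to 1. See Oliveira and Contreras (2022, Theorem 1.3) and Franks and Le Calvez (2003, Section 4).

**(D3)** A branch that meets an invariant continuum is contained in it. See Franks and Le Calvez (2003, Lemma 6.1).

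**(D4)** Consider an area preserving homeomorphism of an annulus, homotopic to the identity. Let $\Omega$ be an invariant continuum separating the ends, or the whole annulus if it is closed. If an invariant probability measure on $\Omega$ has rotation number zero for some lift, then $\Omega$ contains a fixed point. See Franks and Le Calvez (2003, Proposition 5.4 and Theorem 3.3).

**(D5)** An atomless ergodic measure with nonzero Lyapunov exponents gives positive mass to arbitrarily small Jordan domains, each bounded by arcs of the stable and unstable curves of a saddle orbit. See Buzzi *et al.* (2022, Proposition 2.19).

By (D1) and the inclination lemma, each saddle $q$ has arbitrarily small neighbourhoods bounded by arcs of $W^s(q)$ and $W^u(q)$. We call these *boxes*.

If a saddle $q\ne p$ belongs to $\Lambda(p)$, then both curves of $p$ enter its boxes. So $W^u(p)$ meets $W^s(q)$, $W^s(p)$ meets $W^u(q)$, and $\Lambda(p)=\Lambda(q)$. We write $p\sim q$ when $\Lambda(p)=\Lambda(q)$. Boxes and (D3) also show that an invariant continuum containing $q$ and another point contains $\Lambda(q)$.

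Finally, every continuous involution of the plane has a fixed point. In particular, no open disc in $S^2$ is invariant under $\alpha$.

LEMMA 6.4. *A continuum $\Omega$ invariant under both $T$ and $\alpha$ contains a saddle fixed by $T$.*

*Proof.* Suppose not. Each fixed point in $\Omega$ is then elliptic and has index 1. Each $T$-invariant complementary disc contributes total index 1, by (D2). Both kinds occur in antipodal pairs, and the sum of all indices is 2. There are thus two possibilities:

(a) the only fixed points of $T$ are an elliptic pair $\pm z_0$;

(b) $\Omega$ has no fixed point and separates a pair of fixed points $\pm z_0$.

On the annulus $S^2\setminus\{\pm z_0\}$, the involutions $\alpha$ and $\alpha'=\alpha T$ act trivially on the fundamental group. Their lifts therefore commute with the generating deck transformation $\tau$. The square of a lift is an odd power of $\tau$, since otherwise another lift would be an involution of the plane without fixed points.

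Choose lifts with $\tilde\alpha^2=\tilde\alpha'^2=\tau$, and put $\tilde T=\tilde\alpha^{-1}\tilde\alpha'$. Then $\tilde\alpha\tilde T\tilde\alpha^{-1}=\tilde T^{-1}$. Since $\tilde\alpha$ adds $\pi$ to the longitude, $\alpha$ changes the sign of the rotation number of an invariant measure. The average of such a measure and its antipodal image thus has rotation number zero.

In case (b), (D4) gives a fixed point in $\Omega$. In case (a), blow up $\pm z_0$ to circles of directions. Then (D4) gives a fixed point in the closed annulus, and it is not on the boundary because $\pm z_0$ are elliptic. Both conclusions are contradictions. ∎

For each fixed saddle $p$, choose a compact local stable arc $W^s_0(p)$ that $T$ maps into itself. Choose its endpoints off the unstable curves of fixed saddles, which excludes only countably many points. Put

$$W^u_0(p)=-W^s_0(-p),\qquad\Gamma_L(p)=T^{-L}W^s_0(p)\cup T^LW^u_0(p).$$

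These sets increase with $L$, and

$$-\Gamma_L(p)=\Gamma_L(-p),\qquad T^{\pm1}\Gamma_L(p)\subset\Gamma_{L+1}(p).\tag{6.7}$$

By transversality, any finite union of them is a finite graph.

LEMMA 6.5. *Some fixed saddle satisfies $p\sim-p$.*

*Proof.* Fixed saddles exist by Lemma 6.4 with $\Omega=S^2$, and there are finitely many. For large $L$, the components of $\bigcup_p\Gamma_L(p)$ are the sets $\Gamma_L[p]=\bigcup_{p'\sim p}\Gamma_L(p')$. If the lemma fails, none of them is $\alpha$-invariant.

These components and the complementary regions, joined when adjacent, form a finite bipartite tree. The involution $\alpha$ preserves the two types of vertices, so it fixes a vertex. Its fixed subtree contains no $\Gamma_L[p]$, and is therefore a single region $V_L$. The path from $\Gamma_L[p]$ to $\Gamma_L[-p]$ has $V_L$ as its midpoint. It follows that

$$V_L=\bigcap_pU_L(p),$$

where $U_L(p)$ is the component of $S^2\setminus\Gamma_L[p]$ containing $-p$.

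By (6.7), both $U_{L+1}(p)$ and $T^{\pm1}U_{L+1}(p)$ lie in $U_L(p)$. So $\bigcap_L\overline{V_L}$ is a continuum invariant under $T$ and $\alpha$. It contains no fixed saddle $p$, because for large $L$ the graph $\Gamma_L[p]$ contains the boundary of a box separating $p$ from $-p$. This contradicts Lemma 6.4. ∎

Fix such a saddle $p$ and put $\Lambda=\Lambda(p)$. The index sum is 2 and $K\in\mathcal K_0$, so $T$ has an elliptic fixed point $z_0$. From now on let

$$\Gamma_L=\Gamma_L(p)\cup\Gamma_L(-p)\subset\Lambda,$$

and let $V_L$ be the complementary region containing $z_0$.

For large $L$, the graph $\Gamma_L$ is connected and contains the boundaries of small boxes about $\pm p$. Then $V_L$ is an open disc, it is disjoint from $-V_L$, and $\pm p\notin\overline{V_L}$.

The next lemma adapts an index argument of Le Calvez and Yoccoz (1997) and Franks (1999). Cutting along invariant curves is as in Collins (1999).

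LEMMA 6.6. *For every large $L$, there is a saddle $q_L\in\Lambda$ whose whole orbit lies in $V_L$.*

*Proof.* Write $V=V_L$. Let $\Gamma^s$ and $\Gamma^u$ be the stable and unstable parts of $\Gamma_L$, so that $T\Gamma^s\subset\Gamma^s$ and $T^{-1}\Gamma^u\subset\Gamma^u$.

The completion of $V$ in its path metric is a closed polygon. It has both stable and unstable sides, because neither $\Gamma^s$ nor $\Gamma^u$ separates the sphere. Collapse all the closed stable sides to a single point $*$. The quotient $Y$ is a compact connected polyhedron with $H_2(Y)=0$. It is metrized by

$$\delta(x,*)=d(x,\Gamma^s),\qquad\delta(x,y)=\min\{d_V(x,y),\ \delta(x,*)+\delta(y,*)\},$$

where $d_V$ is the path metric.

For $x\in V$, put $\hat Tx=Tx$ if $Tx\in V$, and $\hat Tx=*$ otherwise. Then $\delta(\hat Tx,*)\le C\delta(x,*)$. The image under $T$ of a path in $V$ misses $\Gamma^u$. It therefore lies in $V$, or misses $V$, or meets $\Gamma^s$. In each case its endpoints satisfy $\delta(\hat Tx,\hat Ty)\le C\ell$, where $\ell$ is the length of the original path. So $\hat T$ is Lipschitz and extends to $Y$, fixing $*$. Wherever its value is not $*$, it projects to $T$.

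For large $k$, $T^k\Gamma^s$ misses $\overline V$. Hence $\hat T^k$ is constant near $*$, which has index 1. Any other periodic orbit of $\hat T$ projects to a periodic orbit in $\overline V$. Such an orbit misses $\Gamma_L$, since $\pm p\notin\overline V$.

Let $i_k$ be the total index of those fixed points of $T^k$ whose orbits lie in $V$. The Lefschetz formula gives

$$1+i_k=1-{\rm tr}\,\hat T_*^{\,k},$$

where $\hat T_*$ acts on $H_1(Y;\mathbb R)$. By simultaneous approximation of the arguments of the eigenvalues, the trace is nonnegative for arbitrarily large $k$. For such $k$ we have $i_k\le0$.

Suppose that none of the points counted by $i_k$ is a saddle in $\Lambda$. Those in $\Lambda$ are then elliptic and have index 1. Any other lies in a $T^k$-invariant component $U$ of $S^2\setminus\Lambda$. Every iterate of $U$ meets $V$ and misses $\Gamma_L$, so it lies in $V$. All fixed points of $T^k$ in $U$ are therefore counted, and together they contribute 1 by (D2). Since $z_0$ is counted, $i_k\ge1$. This is a contradiction. ∎

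*Proof of Proposition 5.2.* We have $q_L\sim p\sim-p\sim-q_L$, which gives (i).

By (6.7), $\Omega=\bigcap_L\overline{V_L}$ is an invariant continuum. It contains $z_0$ and omits $\pm p$. It therefore misses every $\Gamma_L$ and lies in $V_L$, so $\Omega\cap(-\Omega)=\emptyset$. Along a subsequence, the orbit measures of $q_L$ converge to an invariant measure $\nu$ on $\Omega\cap\Lambda$. This gives (iii).

Suppose an ergodic component of $\nu$ has nonzero exponents. Then $\Omega\ne\{z_0\}$. By (D5), or by boxes if the component is periodic, $\Omega\cap\Lambda$ meets an arbitrarily small Jordan domain bounded by the curves of some saddle orbit. Both $\Omega$ and $\Lambda$ are connected and have positive diameter, so both meet its boundary. Being closed and invariant, both contain a point $q$ of that orbit. Then $\Omega\supset\Lambda(q)=\Lambda\ni p$, which is false.

Thus the integrated top exponent

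$$\inf_k\frac1k\int\log\|DT^k\|\,d\nu$$

is zero. As an infimum of continuous functions, it is upper semicontinuous in the measure. This gives (ii). ∎

### 6.4. *Deformations of the Body*

*Proof of Lemma 2.1.* Openness follows from compactness of $S^2$. For a ball, $F$ is a rotation and $T$ is the identity.

Now let $\kappa_1,\kappa_2\ge4$, so that $\|(\mathsf S\pm\mathsf J)^{-1}\|\le1/4$. The matrix $(\mathsf S-\mathsf J)(\mathsf S+\mathsf J)^{-1}$ and its inverse are within $1/2$ of the identity. Each therefore turns vectors through at most $\pi/6$.

At a fixed point $x$, (2.1) expresses $DT$ as a product of two such factors and a rotation about $x$ through $2d(g(x),g(-x))$. This angle is at most $2\pi/\sqrt{17}$, by Bonnet's diameter bound. The total turning is less than $\pi$, so $DT$ has no negative eigenvalue. Its determinant is 1, so its trace exceeds $-2$. ∎

LEMMA 6.7. *Extend $\psi\in C^\infty(S^2)$ to be positively homogeneous of degree one, and let $\Psi^t$ be the Hamiltonian flow of $2x\times\nabla\psi(x)$ on $S^2$. Through each $K\in\mathcal K$ there is a smooth curve $K^t\in\mathcal K$, defined for small $|t|$, with $F^t=F\Psi^{-t}$. If $\psi=\pm1$ on a neighbourhood of $x$ in $S^2$, then $g^t(x)=g(x)e^{\pm tx}$.*

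*Proof.* On $S^3\times S^2$ consider the vector field $V$ given by

$$\dot g=g\nabla\psi(x),\qquad\dot x=2x\times\nabla\psi(x).$$

It conserves $gx\bar g$. For the form $\vartheta=\langle x,\bar g\,dg\rangle$, Euler's identity gives $\vartheta(V)=\psi$, and the Maurer–Cartan equation gives $d\vartheta(V,\cdot)=-d\psi$. So the flow preserves $\vartheta$.

This form vanishes on the surface $\{(g(x),x)\}$, and hence on its image at time $t$. For small $t$, that image projects to the boundary of a body $K^t\in\mathcal K$. The vanishing of $\vartheta$ says that the normal is $gx$. The left Gauss map has thus been moved by $\Psi^t$, while the right one is unchanged. Finally, where $\psi$ is locally $\pm1$, we have $\nabla\psi=\pm x$. ∎

*Proof of Proposition 5.3.* By (2.3), every $\alpha T^k$ is conjugate to $\alpha$ or to $\alpha T$, and so has no fixed point. Hence no orbit meets its antipodal image.

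Let $z$ be a periodic point, or a nonperiodic intersection of $W^u(q)$ and $W^s(q')$ for saddles $q,q'$. Then $z$ is isolated in the closure $O$ of its orbit, and $-z\notin O$. Let $\Psi$ be a composition of short Hamiltonian flows supported in a small disc about $z$. By Lemma 6.7 we can deform $K$ so as to replace $F$ by $F\Psi$. This replaces $T$ by

$$(\alpha\Psi^{-1}\alpha)\,T\Psi,$$

which equals $T\Psi$ near $O$. Choose a finite-dimensional family of such $\Psi$ whose 1-jets at $z$ vary submersively among area preserving 1-jets.

Suppose first that $z$ has least period $k$. The jet of $T^k$ at $z$ becomes that of $T^k\Psi$, and so varies submersively. The jets having a fixed point with a prescribed root of unity as multiplier form a closed set, which is a finite union of submanifolds of codimension at least 3. By Sard's theorem, for almost every small parameter this set is avoided over a small closed disc about $z$.

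In the second case, the arc of $W^u(q)$ through $z$ is unchanged, while the arc of $W^s(q')$ is moved by $\Psi^{-1}$. By Sard's theorem these compact arcs are transversal for almost every small parameter.

In both cases submersivity persists for all nearby bodies. The local conclusion therefore holds on an open dense subset of a neighbourhood of $K$. By separability, countably many such neighbourhoods, discs and pairs of arcs cover all periods, roots of unity and intersections. The exceptional bodies thus lie in a countable union of nowhere dense sets. ∎

### 6.5. *Proofs of the Theorems*

*Proof of Theorem 3.2.* The condition is residual by Proposition 5.3. Take $q_j$ and $\nu$ from Proposition 5.2. Then

$$\gamma(q_j)\to\int\varphi\,d\nu\ne0,\qquad\lambda(q_j)\to0.$$

After replacing $q_j$ by $-q_j$ if necessary, $\gamma(q_j)/\lambda(q_j)\to+\infty$. Apply Proposition 5.1 and Lemma 6.1. ∎

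*Proof of Theorem 3.1.* Let $\mathcal O_b$ consist of those $K\in\mathcal K_0$ having a saddle with $\gamma(q)>4b\lambda(q)$ and a transversal intersection of $W^u(q)$ with $W^s(-q)$. This set is open. On it, $\sigma_l\le l^{-b}$ for large $l$, by Proposition 5.1. We show that it is dense.

By Proposition 5.3, it suffices to approximate a Kupka–Smale body $K$. Take $q_j$ and $\nu$ from Proposition 5.2. Choose an odd function $\psi$ equal to 1 near the support of $\nu$, and form $K^t$ as in Lemma 6.7. Because $\psi$ is odd, $\Psi^t$ commutes with $\alpha$. The map attached to $K^t$ is therefore

$$\Psi^t\,T\,\Psi^{-t}.$$

Its saddles $\Psi^tq_j$ have the same exponents and transversal connections as the $q_j$. Their orbit measures still converge to $\nu$, since $\Psi^t$ fixes its support pointwise.

By (2.1), $a(x)^2=1/\kappa(g(x))$ is the area Jacobian of $x\mapsto g(x)$. For $x$ in the support of $\nu$, the deformation is an outward parallel displacement near $g(x)$ and an inward one near $g(-x)$. The first variation of area gives, at $t=0$,

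$$\frac d{dt}\int\varphi^t\,d\nu=\frac12\int\big\{(\kappa_1+\kappa_2)(g(x))+(\kappa_1+\kappa_2)(g(-x))\big\}\,d\nu(x)>0.$$

So $\int\varphi^t\,d\nu\ne0$ for all small $t\ne0$. As in the preceding proof, $K^t$ then belongs to every $\mathcal O_b$. This proves density. The last assertion of the theorem follows from Lemma 6.1, on choosing $b$ with $s/(2s+2b)<c$.

For $K=\rho(B)$, the matrix $\hat\mu^l$ of the uniform error on $\rho(tB)$ extends to a real analytic function of $t\in\mathbb R$. It equals the identity at $t=0$, so its determinant has isolated zeros. Invertibility of $\hat\mu^l$ is therefore an open dense condition on $K$.

Intersect these conditions over all $l$ with the sets $\mathcal O_b$, $b=1,2,\dots$. On the resulting residual set, Proposition 5.1 and Lemma 6.1 give (i)–(iii). ∎

*Proof of Theorem 3.3.* At the boundary point $\rho(t\nabla h(u))$ of $\rho(tB)$, the normal is proportional to $u-th(u)$. The left and right Gauss maps are therefore proportional to

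$$u\mp t\nabla h(u)\times u+t^2h(u)\nabla h(u).$$

Hence the map $T_t$ attached to $\rho(tB)$ is smooth in $(t,x)$ up to $t=0$, and

$$T_t(x)=x+2t\nabla H(x)\times x+O(t^2).\tag{6.8}$$

We first study the flow of $2\nabla H\times x$, which is reversed by $\alpha$. The components of the level sets of $H$ form a finite tree, so one of them is $\alpha$-invariant. It is not a point. Nor is it a regular circle, since $\alpha$ must exchange the two sides of an invariant circle but preserves $H$. It therefore contains exactly two critical points, a pair of saddles $\pm p$. Label them so that $a_0(p)>a_0(-p)$.

This component is connected, and each saddle has two incoming and two outgoing separatrices. So some separatrix runs from $p$ to $-p$. Its antipodal image also runs from $p$ to $-p$, and is a different one because $\alpha$ has no fixed point. With $\pm p$, these two separatrices form a smooth $\alpha$-invariant circle. Near it choose coordinates $(\theta,y)$ in which the circle is $y=0$, the point $p$ is $(0,0)$, and $\alpha(\theta,y)=(\theta+\pi,-y)$.

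By (6.8) and the implicit function theorem, $T_t$ has a fixed saddle $p_t\to p$ with $\lambda(p_t)\le Ct$. Moreover

$$\gamma(p_t)\to\log\{a_0(p)/a_0(-p)\}>0.\tag{6.9}$$

The maps $\Theta_t=T_t^{\lfloor1/t\rfloor}$ converge in $C^1$ to the time-one map of the flow. Fix a small $\delta>0$. For small $t$, an arc of $W^u(p_t)$ is a $C^1$-small graph $y=U(\theta)$ over $|\theta|\le\pi-\delta$. Its antipodal image $y=-U(\theta+\pi)$ lies in $W^s(-p_t)$.

The difference $U(\theta)+U(\theta+\pi)$ of the two graphs is $\pi$-periodic. If they are disjoint, this difference has the same sign, say positive, on both intervals where it is defined. Form a Jordan curve from the unstable graph over $|\theta|\le\pi/2$, the stable graph over the remaining half, and two vertical segments. Let $\Delta$ be the domain on its lower side.

The map $\Theta_t$ lengthens the unstable arc, shortens the stable arc, and moves both segments towards $-p_t$ between the graphs. So $\Theta_t\Delta$ contains $\Delta$ and has larger area. This is impossible, and hence $W^u(p_t)$ meets $W^s(-p_t)$.

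Proposition 5.1 and (6.9) now give $\sigma_l\le l^{-c/t}$ for large $l$, and Lemma 6.1 gives the lower bound. Finally, $\det\hat\mu^l$ is real analytic in $t$ and equals 1 at $t=0$. Outside a countable set of $t$, all the matrices are therefore invertible and $R_n\to0$. ∎
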